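# The limits of squared Euclidean distance regularization for every convex loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dereziński and Warmuth showed that on a random $n\times n$ sign problem, an algorithm that predicts with a linear combination of $k$ expanded instances has average square, logistic and hinge loss at least $\frac15-\frac{4k}{n}$. Predicting zero has loss $1$, so their bound allows most of the loss to disappear after a few examples. We determine how much can really disappear, up to a universal constant factor, for every $k$ and every convex margin loss. The optimal logistic loss is $1-\Theta(k/n)$, so no kernel gains more than a constant times what memorizing the training set gains. Up to the same factor, random matrices are the hardest problems for all these losses at once.

The proof rests on a covering bound for clipped low rank matrices, which has no logarithmic factor and allows arbitrarily large entries. For general regular losses we also extend the range of the earlier theorem from $k<n/20$ to $k\le n/9$.

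## 1 Introduction

A sign matrix $\mathbf M\in\{\pm1\}^{n\times n}$ poses $n$ learning tasks on the same instances. The instances are its rows, and task $j$ is to predict the $j$-th feature. A learner sees $k$ labeled rows and is charged its loss averaged over all rows and all tasks. For random $\mathbf M$, a logarithmic number of examples identifies the task. We ask how far $k$ examples take a learner whose weight vector must lie in the span of the training instances, as happens under squared Euclidean regularization.

We call the reduction in average loss, relative to predicting zero, the *gain*. Memorizing the training set gains $k/n$ for each loss in the table below. The main theorem of [DW14] bounds the gain by $\frac45+\frac{4k}n$. Our main result gives the order of the optimal gain by one formula for all convex margin losses. Some special cases are:

| loss | $\ell(z)$ | optimal gain |
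|---|---|---|
| square | $(1-z)^2$ | $\Theta(k/n)$ |
| logistic | $\log_2(1+e^{-z})$ | $\Theta(k/n)$ |
| exponential | $e^{-z}$ | $\Theta(k/n)$ |
| hinge | $\max(0,1-z)$ | $\Theta(\sqrt{k/n})$ |

The constants do not depend on $n$, on $k$ or on the loss. In particular, the result covers sample sizes proportional to $n$.

**Kernelization**

The learner may first apply any feature map, even one designed for $\mathbf M$. The only restriction that remains is that its matrix of linear activations has rank at most $k$. The activations can be huge, and for the logistic loss a huge activation of the right sign costs almost nothing. Truncating them, however, destroys the rank. We show that a truncated rank $k$ matrix nevertheless obeys essentially the same bound on its correlation with random signs as a rank $k$ matrix.

**Related work**

Warmuth and Vishwanathan [WV05] used singular values to prove the bound $1-k/n$ for the square loss on Hadamard matrices. They asked what happens for other neurons and losses. Dereziński and Warmuth [DW14] answered by counting sign patterns of low rank matrices, following [AFR85]. Kamath, Montasser and Srebro [KMS20] used such counts to obtain linear lower bounds for single features under the zero-one loss. Counting bounds the advantage over guessing by $O(\sqrt{(k/n)\log(en/k)})$; see also [SAJ04] for bounded losses.

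Standard VC chaining removes this logarithm, and we do not regard the resulting order $\sqrt{k/n}$ as new. The difficulty lies with losses whose gain is smaller, such as the logistic loss. Section 5 shows that in this range the extra logarithm is real for some monotone Lipschitz neurons, so removing it takes a different argument.

Analyses of low rank logistic models such as [DPBW14, BJ15] assume bounded entries. For logistic regression in a fixed subspace, the worst case log-likelihood ratio carries a logarithmic factor when the true parameter is arbitrary [CPZ26]. Our labels are unbiased, but our subspace may depend on all of them. Lower bounds for rotation invariant algorithms [WKA21, GYWB26] concern a different class of learners.

**Outline**

Section 2 fixes notation and recalls the earlier theorem. Section 3 proves the main result and then improves the bound for regular losses. Section 4 treats fresh random instances. Section 5 discusses other neurons and open problems.

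## 2 Notations

A *random* problem matrix has independent uniform $\pm1$ entries. Let the rows of $\mathbf Z$ be the expanded instances, and let $\widehat{\mathbf Z}$ consist of the first $k$ of them. The weight vectors for the $n$ targets form a matrix $\widehat{\mathbf Z}^\top\mathbf A$. Hence the *prediction matrix* $\mathbf P=\mathbf Z\widehat{\mathbf Z}^\top\mathbf A$ has rank at most $k$. For a margin loss $L(a,y)=\ell(ay)$, the average loss of every such algorithm is therefore at least

$$\mathcal L_k(\mathbf M)=\inf_{\operatorname{rank}\mathbf P\le k}\ \frac1{n^2}\sum_{i,j}\ell(M_{ij}P_{ij}).$$

For $k\ge3\log_2n$ and continuous $\ell$, this reduction loses nothing. With probability at least $1-1/n$, the rows of $\mathbf M$ are distinct and the first $k$ labels determine the target. Then $\mathbf Z=\mathbf U$ realizes any rank $k$ product $\mathbf U\mathbf V^\top$ in which the first $k$ rows of $\mathbf U$ are independent. Such products are dense among matrices of rank at most $k$.

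We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm. Clipping is denoted by $[a]_b=\max(-b,\min(a,b))$, and $[a]=[a]_1$. Scalar functions act on matrices entrywise. The matrix $\mathbf P|_D$ agrees with $\mathbf P$ on the set of positions $D$ and is zero elsewhere. The letter $K$ denotes absolute constants, which may differ between occurrences.

**Definition 1** *For a convex $\ell:\mathbb R\to[0,\infty)$, $\epsilon\in[0,1]$ and $\kappa\in(0,1]$, let*

$$\psi(\epsilon)=\ell(0)-\inf_a\Big(\tfrac{1+\epsilon}2\ell(a)+\tfrac{1-\epsilon}2\ell(-a)\Big),\qquad \Psi(\kappa)=\sup_{\sqrt\kappa\le\epsilon\le1}\frac{\kappa\,\psi(\epsilon)}{\epsilon^2}.$$

The function $\psi$ is the transform of Bartlett, Jordan and McAuliffe [BJM06]. It is the gain available on a coin of known bias $\epsilon$. It is convex and nonnegative with $\psi(0)=0$, hence nondecreasing. Consequently

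$$\psi(\epsilon)\le\Psi(\kappa)\max(1,\epsilon^2/\kappa).\tag{1}$$

Let $H$ be the binary entropy. For the square, logistic and exponential losses, $\psi(\epsilon)$ equals $\epsilon^2$, $1-H(\frac{1+\epsilon}2)$ and $1-\sqrt{1-\epsilon^2}$, respectively. In all three cases $\Psi(\kappa)=\kappa$. For the hinge loss, $\psi(\epsilon)=\epsilon$ and $\Psi(\kappa)=\sqrt\kappa$. All intermediate exponents occur: for $p\ge2$, the loss $1-z+|z|^p/p$ has $\Psi(\kappa)=\frac{p-1}{p}\kappa^{p/(2p-2)}$.

A nonnegative loss $L$, not necessarily convex, is *$C$-regular* if $L(a,y)\ge C$ whenever $ay\le0$. The result we improve is the following.

**Theorem 2 ([DW14])** *For a $C$-regular loss and random $\mathbf M$, with probability tending to one, every prediction matrix of rank at most $k$ has average loss at least $C(\frac15-\frac{4k}n)$.*

## 3 Main Result

**Theorem 3** *There is an absolute constant $K$ such that a random $n\times n$ problem matrix has the following property with probability at least $1-e^{-n}$. For all $1\le k\le n$ and all convex $\ell:\mathbb R\to[0,\infty)$,*

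$$\ell(0)-K\,\Psi(k/n)\ \le\ \mathcal L_k(\mathbf M)\ \le\ \ell(0)-\tfrac14\Psi(k/n).$$

*The right inequality holds for every sign matrix.*

Besides standard probabilistic inequalities, the proof uses two published results.

- **Sign patterns** [War68]. If $t\ge q$, then $t$ real polynomials of degree at most $d$ in $q$ variables take at most $(4edt/q)^q$ sign vectors in $\{\pm1\}^t$.
- **Column selection** [GS12, Theorem 1.1 with $r=2k$]. Suppose $\mathbf S$ has at least $2k$ columns and is within distance $R$ of a matrix of rank at most $k$. Then the orthogonal projection $\Pi$ onto the span of some $2k$ of its columns satisfies $\|\mathbf S-\Pi\mathbf S\|^2\le2R^2$.

The first lemma is a standard use of Dudley's random separation argument [Dud78]. A *$\rho$-net* of a set is a subset that comes within distance $\rho$ of each of its points.

**Lemma 4** *Let $f:\mathbb R^q\to\mathbb R^N$ be a polynomial map of degree at most $3$, and let $0<\delta\le1$ and $r>0$.*

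*(a) The set $\{[f(w)]:w\in\mathbb R^q\}$ has a $\delta\sqrt N$-net of size at most $(2/\delta)^{Kq}$.*

*(b) The set $\{f(w):\|f(w)\|\le r\}$ has a $\delta r$-net of size at most $(2/\delta)^{Kq}$.*

**Proof** Take $m$ points of the set whose mutual distances exceed the stated radius. In each case we give a random test that separates any two of them, $y$ and $y'$, with probability at least $\delta^2/7$.

In (a), test whether $f_i(w)>\theta$, with $i$ uniform and $\theta$ uniform in $(-1,1)$. The separation probability is $\|y-y'\|_1/(2N)\ge\|y-y'\|^2/(4N)$.

In (b), test whether $(f(w),r)$ has positive inner product with a standard Gaussian vector. The separation probability is $\alpha/\pi$, where $\alpha$ is the angle between $(y,r)$ and $(y',r)$. The parallelogram spanned by these vectors has area at least $r\|y-y'\|$ and at most $2r^2\sin\alpha$. Thus $\alpha\ge\delta/2$.

By a union bound, some $t=q+\lceil14\delta^{-2}\ln m\rceil$ tests separate all pairs. Each test asks whether a cubic in $w$ is positive. Subtracting a tiny constant makes the signs strict at our $m$ points without changing the answers. Hence $m\le(12et/q)^q$. For $h=m^{1/q}$ this gives

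$$h\le12e(2+14\delta^{-2}\ln h)\le K\delta^{-2}\sqrt h,$$

so $m\le(2/\delta)^{Kq}$. A maximal separated set is the required net. □

Applied directly to clipped rank $k$ matrices at scale $R$, part (a) gives a net of log-size $Knk\log(2n/R)$. The next lemma removes the logarithm inside the ball of radius $R$. The idea is that where large entries are rare, they can be described by few sparse rows and columns. Where they are common, the region is small and the logarithm is harmless.

**Lemma 5** *For $\sqrt{nk}\le R\le n$ and $0<\epsilon\le1$, the set*

$$\mathcal K_R=\{[\mathbf P]:\ \mathbf P\in\mathbb R^{n\times n},\ \operatorname{rank}\mathbf P\le k,\ \|[\mathbf P]\|\le R\}$$

*has an $\epsilon R$-net of size at most $(2/\epsilon)^{Knk}$.*

**Proof** Put $s=R^2/n\in[k,n]$ and $T=\lfloor\log_2(n/s)\rfloor$. Given $\mathbf P$ as in the definition of $\mathcal K_R$, let $\mathbf S$ keep its entries of absolute value above $1$ and be zero elsewhere. Then $\mathbf S$ has at most $ns$ nonzero entries, and $\|\mathbf P-\mathbf S\|\le R$.

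*Layers.* For $0\le t\le T$, let $I_t$ be the set of rows, and $J_t$ the set of columns, in which $\mathbf S$ has more than $2^{-t}n$ nonzero entries. Both sets have size at most $2^ts$. The rectangles $D_t=I_t^c\times J_t^c$ decrease with $t$, and $D_0$ contains all positions. Set $D_{T+1}=\emptyset$. The layers $E_t=D_t\setminus D_{t+1}$ partition the positions, and

$$|E_t|\le2^{t+2}R^2.\tag{2}$$

Indeed, for $t<T$ the layer is covered by the rows $I_{t+1}$ and the columns $J_{t+1}$. For $t=T$ we use $n^2<2^{T+1}R^2$.

*Sparse factorizations.* We claim that for each $0\le t\le T$ there is a product $\mathbf Q_t=\mathbf X_t\mathbf W_t\mathbf Y_t$ such that

$$\|\mathbf P|_{D_t}-\mathbf Q_t\|\le3R.\tag{3}$$

Here the factors have sizes $n\times2k$, $2k\times2k$ and $2k\times n$, and each of $\mathbf X_t,\mathbf Y_t$ has at most $2^{-t}\cdot2nk$ nonzero entries.

For $t=0$ take $\mathbf Q_0=\mathbf P$. If $t\ge1$, then $2k\le n$. Since $D_t$ is a rectangle, $\mathbf P|_{D_t}$ has rank at most $k$, and it is within $R$ of $\mathbf S_t=\mathbf S|_{D_t}$. Apply column selection to $\mathbf S_t$ and to its transpose. This gives $2k$ columns $\mathbf X_t$ and $2k$ rows $\mathbf Y_t$, which have the required sparsity. The associated projections satisfy

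$$\|\mathbf S_t-\Pi\mathbf S_t\Pi'\|^2=\|\mathbf S_t-\Pi\mathbf S_t\|^2+\|\Pi(\mathbf S_t-\mathbf S_t\Pi')\|^2\le4R^2.$$

So $\mathbf Q_t=\Pi\mathbf S_t\Pi'$ has the claimed form and satisfies (3).

For $t<T$ let $\mathbf F_t=(\mathbf Q_t-\mathbf Q_{t+1})|_{D_{t+1}}$, and let $\mathbf F=\sum_{t<T}\mathbf F_t$. By (3), $\|\mathbf F_t\|\le6R$. On $E_t$ only $\mathbf F_0,\dots,\mathbf F_{t-1}$ contribute, and their sum telescopes. Therefore

$$\mathbf P=\mathbf Q_t+\mathbf F\quad\text{on }E_t.\tag{4}$$

*Types.* The *type* of $\mathbf P$ is the list of all sets $I_t,J_t$ and all supports of $\mathbf X_t,\mathbf Y_t$. An $N$-element set has at most $\exp(N2^{-j}\ln(e2^j))$ subsets of size at most $2^{-j}N$, and $\sum_{j\ge0}2^{-j}\ln(e2^j)<4$. Apply this with $(N,j)=(n,T-t)$ to $I_t,J_t$, and with $(N,j)=(2nk,t)$ to the supports. It follows that there are at most $e^{8n+16nk}$ types.

Fix a type. Because $k\le2^{-t}n$, the matrix $\mathbf Q_t$ lies in the image of a fixed cubic map with at most $4\cdot2^{-t}nk+4k^2\le8\cdot2^{-t}nk$ variables. The same holds for $\mathbf F_t$, with at most $12\cdot2^{-t}nk$ variables.

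*The net.* Let $\delta_t=\epsilon4^{-t}/24$. First use Lemma 4(b) to replace each $\mathbf F_t$ by a net point within $6R\delta_t$. The sum $\mathbf F'$ of these points satisfies $\|\mathbf F-\mathbf F'\|\le\epsilon R/3$.

For each possible $\mathbf F'$ and each nonempty layer, next use Lemma 4(a) to approximate $[\mathbf Q_t+\mathbf F']$ on $E_t$. By (2), the error is at most $\delta_t\sqrt{|E_t|}\le\epsilon2^{-t}R/12$.

Clipping is 1-Lipschitz, so by (4) these pieces form a matrix within $\epsilon R/2$ of $[\mathbf P]$. The logarithm of the number of matrices produced, over all types, is at most

$$8n+16nk+Knk\sum_{t\ge0}2^{-t}\ln(2/\delta_t)\le Knk\ln(2/\epsilon).$$

Replacing each one that is used by a point of $\mathcal K_R$ within $\epsilon R/2$ gives the net. □

**Lemma 6** *There is an absolute constant $K_0$ such that, with probability at least $1-e^{-n}$, for all $1\le k\le n$, all $\mathbf P$ of rank at most $k$ and all $b>0$,*

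$$|\langle\mathbf M,[\mathbf P]_b\rangle|\le K_0\big(\sqrt{nk}\,\|[\mathbf P]_b\|+b\,nk\big).\tag{5}$$

**Proof** By scaling we may take $b=1$. Let $G_R=\sup_{\mathbf X\in\mathcal K_R}|\langle\mathbf M,\mathbf X\rangle|$. Dudley's entropy integral and Lemma 5 give

$$\mathbb E\,G_R\le KR\int_0^1\sqrt{nk\ln(2/\epsilon)}\,d\epsilon\le K\sqrt{nk}\,R.$$

A convex $R$-Lipschitz function of independent signs, such as $G_R$, exceeds its mean by more than $uR$ with probability at most $e^{-u^2/8}$ [BLM13, Theorem 6.10]. Take $u=5\sqrt{nk}$, and take a union bound over $k$ and over the radii $R=\min(n,2^j\sqrt{nk})$, $j\ge0$. The failure probability is at most $n^2e^{-3n}\le e^{-n}$. For each $\mathbf P$, one of these radii satisfies $\|[\mathbf P]\|\le R\le2\|[\mathbf P]\|+\sqrt{nk}$, which gives (5). □

**Proof of Theorem 3** Write $\kappa=k/n$ and $\Psi=\Psi(\kappa)$. If $\ell$ is minimized at $0$, then $\Psi=0$ and both claims are trivial. Otherwise $\Psi>0$. Replacing $\ell(z)$ by $\ell(-z)$ if necessary, we may assume that the right derivative of $\ell$ at $0$ is $-\lambda<0$. We first derive the left inequality from (5).

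*Truncating the slope.* Define $\tilde\ell$ by setting $\tilde\ell(0)=\ell(0)$ and truncating $\ell'$ to $[-3\lambda,0]$. Then $\tilde\ell$ is convex and nonincreasing, $\tilde\ell\le\ell$, and $\inf\tilde\ell=\inf\ell$. Let $\tilde\psi$ be its transform.

Suppose $\epsilon\le\frac12$. In minimizing $\frac{1+\epsilon}2\tilde\ell(a)+\frac{1-\epsilon}2\tilde\ell(-a)$ we may take $a\ge0$. The derivative of this expression is nonnegative as soon as $\tilde\ell'(a)=0$ or $\tilde\ell'(-a)=-3\lambda$. So only values of $a$ at which $\tilde\ell(\pm a)=\ell(\pm a)$ matter, and $\tilde\psi(\epsilon)\le\psi(\epsilon)$.

For $\epsilon>\frac12$ we have $\tilde\psi(\epsilon)\le\ell(0)-\inf\ell=\psi(1)\le\Psi/\kappa$. Together with (1), the two cases give

$$\tilde\psi(\epsilon)\le\Psi+\tau\epsilon^2/2\quad\text{for all }\epsilon\in[0,1],\qquad\text{where }\tau=8\Psi/\kappa.$$

*A quadratic bound on the gain.* Write $\ell(0)-\tilde\ell=g-v$, with $g$ odd and $v$ even. The definition of $\tilde\psi$ gives $v(z)\ge\epsilon|g(z)|-\tilde\psi(\epsilon)$. Put $f=[g]_\tau$ and choose $\epsilon=|f(z)|/\tau$. Checking the cases $|g|\le\tau$, $g>\tau$ and $g<-\tau$ shows that $g-\epsilon|g|\le f-f^2/\tau$. Therefore

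$$\ell(0)-\ell(z)\le f(z)-\frac{f(z)^2}{2\tau}+\Psi.\tag{6}$$

*Reduction to clipping.* For almost all $a>0$,

$$g'(a)=\tfrac12\big(|\tilde\ell'(a)|+|\tilde\ell'(-a)|\big)\in[\lambda/2,\,2\lambda].$$

So $g$ reaches $\tau$ at a point $b\le2\tau/\lambda$, after which $f$ is constant. The two terms of $g'$ are monotone, so the right derivative of $f$ has total variation at most $\lambda/2+\lambda+2\lambda\le4\lambda$ on $(0,\infty)$. Hence

$$f(a)=\int[a]_t\,d\nu(t)$$

for the signed measure $\nu=-df'$ on $(0,b]$, whose total variation is at most $4\lambda$. Also $|[a]_t|\le2|f(a)|/\lambda$ for $t\le b$. Integrating (5) yields

$$\langle\mathbf M,f(\mathbf P)\rangle\le8K_0\big(\sqrt{nk}\,\|f(\mathbf P)\|+\tau nk\big).$$

Now sum (6) over $z=M_{ij}P_{ij}$, using that $f$ is odd. The total gain is at most

$$8K_0\sqrt{nk}\,\|f(\mathbf P)\|-\frac{\|f(\mathbf P)\|^2}{2\tau}+8K_0\tau nk+n^2\Psi\ \le\ (32K_0^2+8K_0)\,\tau nk+n^2\Psi.$$

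Since $\tau nk=8n^2\Psi$, the left inequality follows.

*The matching construction.* Let $\mathbf M$ be any sign matrix. Fix $\epsilon\in[\sqrt\kappa,1]$ and let $r=\max(1,\lfloor1/(2\epsilon^2)\rfloor)$, so that $1/(4\epsilon^2)\le r\le n/k$. Choose $k$ disjoint blocks of $r$ columns and independent random signs $u_j$. Set $P_{ij}=a_{iB}u_j$ for $j$ in block $B$, and $P_{ij}=0$ outside the blocks. This matrix has rank at most $k$.

Let $\beta_{iB}=\frac1r\sum_{j\in B}u_jM_{ij}$. By the choice of $a_{iB}$, the total gain in row $i$ and block $B$ can be made arbitrarily close to $r\psi(|\beta_{iB}|)$. Moreover $\mathbb E|\beta_{iB}|\ge\epsilon$. This is trivial for $r=1$, and otherwise follows from Khintchine's inequality $\mathbb E|\beta_{iB}|\ge1/\sqrt{2r}$ [Sza76]. Averaging over the signs and applying Jensen's inequality, we get

$$\ell(0)-\mathcal L_k(\mathbf M)\ge\kappa r\,\psi(\epsilon)\ge\frac{\kappa\,\psi(\epsilon)}{4\epsilon^2}.$$

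The supremum over $\epsilon$ gives the right inequality. □

We next return to the full class of losses in Theorem 2. Part (b) below has explicit constants. It counts regions through the critical points of a logarithmic potential, a device familiar from work on the maximum likelihood degree [CHKS06].

**Theorem 7** *Let $L$ be $C$-regular, let $\mathbf M$ be random, and let $\kappa=k/n$.*

*(a) With probability at least $1-e^{-n}$, every matrix of rank at most $k$ has average loss at least $C(\frac12-K_0\sqrt\kappa)$.*

*(b) Suppose that $0\le\alpha\le\frac12$ and $s,\delta>0$ satisfy*

$$H(\alpha)+\log_2(1+2s)+(2\kappa-\kappa^2)\log_2(1+1/s)\le1-\delta.\tag{7}$$

*Then with probability at least $1-2^{-\delta n^2}$, every such matrix has average loss at least $C\alpha$.*

**Proof** (a) Divide (5) by $b$ and let $b\to0$. With $\operatorname{sign}0=0$, this gives $\langle\mathbf M,\operatorname{sign}\mathbf P\rangle\le2K_0n^2\sqrt\kappa$. Now use $L(a,y)\ge C(1-y\operatorname{sign}a)/2$.

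(b) It suffices to count the positions with $M_{ij}P_{ij}\le0$. A small perturbation does not increase their number. So we may assume that $\mathbf P$ has no zero entry and that $\mathbf P=\mathbf U\mathbf V^\top$, where the top $k\times k$ block of $\mathbf U$ is the identity. The entries are then $N=n^2$ polynomials $p_i(w)$ of degree at most $2$ in $q=2nk-k^2$ variables.

The function $\Phi(w)=\sum_i\ln|p_i(w)|-\|w\|^2-\langle c,w\rangle$ attains a maximum on every component of $\{\prod_ip_i\ne0\}$. By Sard's theorem we can choose $c$ so that all its critical points are nondegenerate. Each critical point gives a solution $(w,y)\in\mathbb C^q\times\mathbb C^N$ of

$$y_ip_i(w)=1\quad(1\le i\le N),\qquad\sum_iy_i\nabla p_i(w)=2w+c.$$

In the Jacobian of this system, the block $\operatorname{diag}(p_i)$ is invertible and its Schur complement is the Hessian of $\Phi$. So these solutions are isolated.

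The system has $N$ equations of bidegree at most $(2,1)$ and $q$ of bidegree at most $(1,1)$. The multihomogeneous Bézout theorem [MS87] bounds the number of isolated solutions by the coefficient of $s^qt^N$ in $(2s+t)^N(s+t)^q$. For every $s>0$, the number of sign patterns is therefore at most $(1+2s)^N(1+1/s)^q$.

Each pattern is within Hamming distance $\alpha N$ of at most $2^{H(\alpha)N}$ sign matrices. By (7), these neighborhoods cover at most a fraction $2^{-\delta N}$ of all sign matrices. □

With $s=\kappa$, the two logarithmic terms in (7) sum to at most $2\kappa\log_2(2e/\kappa)$. The corresponding term in the proof of Theorem 2 is $2\kappa\log_2(8e/\kappa)$, so (b) improves that bound throughout its range. At $\kappa=1/20$, where Theorem 2 gives zero, $s=1/20$ gives loss at least $0.08\,C$.

At $\kappa=1/9$ and $s=1/10$, the two terms sum to less than $0.99$. Thus, with high probability, a constant fraction of the signs of a random matrix must be changed to reach rank $n/9$. This also strengthens the rigidity corollary of [DW14].

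## 4 Random features

Suppose now that instances are uniform in $\{\pm1\}^n$, the target is one of the $n$ features, and the loss is measured on a fresh instance. The problem matrix is then the $2^n\times n$ matrix of all sign vectors. For any $k$ training instances chosen independently of the target, the prediction matrix again has rank at most $k$.

**Corollary 8** *For this problem and every convex $\ell\ge0$, the infimum of the average loss over matrices of rank at most $k$ lies between $\ell(0)-K\Psi(k/n)$ and $\ell(0)-\frac14\Psi(k/n)$.*

**Proof** The construction in Theorem 3 works for any number of rows. For the other direction we pass to random square blocks, as in [KMS20]. Fix $\mathbf P$ and sample $n$ rows independently. They form a random square problem matrix, and the expected gain on them equals the gain of $\mathbf P$.

On the event of Theorem 3, the gain on the sample is at most $K\Psi(k/n)$. The complementary event has probability at most $e^{-n}$, and there the gain is at most $\psi(1)\le n\Psi(k/n)$. □

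So for every kernel, lowering the logistic loss by $\gamma$ takes $\Omega(\gamma n)$ examples, uniformly in $\gamma$ and $n$.

## 5 Other neurons and open problems

Lemma 6 also applies to some nonconvex losses. For a sigmoid neuron with the square loss it gives the bound of [WV05] up to the constant, even though the matrix of outputs may have full rank.

**Corollary 9** *On the event of Lemma 6, every $\mathbf P$ of rank at most $k$ satisfies $\frac1{n^2}\|\tanh\mathbf P-\mathbf M\|^2\ge1-Kk/n$.*

**Proof** We have $\tanh a=\int_0^\infty[a]_t\,d\nu(t)$, where $d\nu=-\tanh''(t)\,dt$ is a probability measure of mean $1$. Also $|[a]_t|\le2(1+t)|\tanh a|$. Integrating (5) gives

$$\langle\mathbf M,\tanh\mathbf P\rangle\le K_0\big(4\sqrt{nk}\,\|\tanh\mathbf P\|+nk\big).$$

Expand the square and minimize over $\|\tanh\mathbf P\|$. □

The same statement fails for general monotone Lipschitz transfer functions.

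**Proposition 10** *Let $f(a)=\min(1,\max(0,a))$ and $3\le k\le n/16$. For random $\mathbf M$,*

$$\mathbb E\inf_{\operatorname{rank}\mathbf P\le k}\frac1{n^2}\|f(\mathbf P)-\mathbf M\|^2\le1-\Omega\Big(\frac kn\log\frac nk\Big).$$

**Proof** Let $r=\lfloor\frac12\log_2(n/k)\rfloor$, and fix $\lfloor n/r\rfloor$ disjoint intervals of $r$ rows. In a given column, the number of intervals containing only $+1$ is binomial with mean at least $\sqrt{nk}/(2r)\ge k$. So with probability at least $\frac12$ there are $k$ of them.

In that case choose $d=\lfloor(k-1)/2\rfloor$ such intervals. Some polynomial of degree $2d$ in the row index is at least $1$ on them and negative on all other rows: put one root just outside each end of each interval, and scale. Use its values as the column of $\mathbf P$. In the other case use the zero column.

All columns are polynomials of degree below $k$, so the rank is at most $k$. The loss is $0$ on the chosen intervals and $1$ elsewhere. The expected average loss is therefore at most $1-dr/(2n)$. □

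Three questions remain. First, which transfer functions incur this extra logarithm? Second, we have not optimized $K$, and we do not know whether $\mathcal L_{\lfloor\kappa n\rfloor}(\mathbf M)$ converges for the logistic or hinge loss at fixed $\kappa$. Third, our arguments need one feature map shared by all targets. It would be interesting to know whether $\Psi$ also governs networks that learn their features by gradient descent.
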